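# A short proof of the convergence of stochastic primal-dual hybrid gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alacaoglu, Fercoq and Cevher proved that stochastic primal-dual hybrid gradient (SPDHG), run with its usual step sizes, converges linearly under metric subregularity. We give a short, self-contained proof of this theorem with the same assumptions and constants. The proof rests on one observation: SPDHG is Fejér monotone in conditional expectation for a fixed Euclidean norm. Linear convergence then follows from a triangle inequality. The same computation gives short proofs of their other two principal results, almost sure convergence of the iterates and the $\mathcal O(1/k)$ rate for the expected primal-dual gap.

## 1 Introduction

SPDHG, due to Chambolle, Ehrhardt, Richtárik and Schönlieb [5], is a randomized form of the primal-dual hybrid gradient (PDHG) method [6] for convex problems

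$$\min_{x\in\mathcal X}\ \sum_{i=1}^n f_i(A_ix)+g(x).\tag{1.1}$$

Each iteration updates the primal variable and one random block of the dual variable. The main theorem of Alacaoglu, Fercoq and Cevher [1, Section 4.2] says that the method converges linearly when the optimality conditions are metrically subregular, with step sizes that do not depend on the regularity constant.

For a Fejér monotone method, such a result is routine: the squared distance to the solutions drops by the squared step length, and subregularity bounds the distance by the step length. The known energy for SPDHG, however, is not a squared distance. It involves $x^k$, $y^k$ and $y^{k+1}$, and its indices do not match those in the error bound. This obstacle is identified in [1]. It is overcome there by lifting the method to $n$ copies of the space, splitting the energy with a free parameter, and subtracting a tuned correction term.

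We show that the obstacle disappears half an iteration earlier. In the notation of Section 2, let

$$Q(x,y)=\tfrac12\|x\|^2_{\tau^{-1}}+\tfrac12\|y\|^2_{\sigma^{-1}P^{-1}}+\langle Ax,y\rangle .$$

The sampling probabilities weight the dual norm but not the coupling term. This form is positive definite, and every solution $z^\star$ satisfies

$$\mathbb E_k\,Q(z^{k+1}-z^\star)\le Q(z^k-z^\star)-\tfrac{1-\gamma}{2}\,\mathbb E_k\|z^{k+1}-z^k\|_N^2.\tag{1.2}$$

### 1.1 Our contributions

**Metrically subregular case.** We reprove the linear convergence theorem of [1] (Theorem 4.4). The whole argument consists of the opening of Section 4 and the proof in Section 4.2. It uses no convergence result or lemma from earlier work. The appendix sharpens the constant.

**General convex case.** From the same lemmas we recover almost sure convergence (Theorem 4.3) and the rate for the expected gap (Theorem 4.6), with a constant no larger than that of [1]. Neither result is needed for Theorem 4.4.

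Table 1 in Section 5 compares the two proofs of linear convergence.

## 2 Preliminaries

### 2.1 Notation

The spaces $\mathcal X$ and $\mathcal Y=\prod_{i=1}^n\mathcal Y_i$ are Euclidean, and $z=(x,y)$ denotes a point of $\mathcal Z=\mathcal X\times\mathcal Y$. The maps $A_i\colon\mathcal X\to\mathcal Y_i$ are linear, $Ax=(A_ix)_i$, and $f^*(y)=\sum_if_i^*(y_i)$, where $f_i^*$ is the Fenchel conjugate. The projection $E_i$ keeps block $i$ of a dual vector and sets the other blocks to zero.

The algorithm uses step sizes $\tau,\sigma_i>0$ and probabilities $p_i>0$ that sum to one. Let $\sigma$ and $P$ multiply block $i$ by $\sigma_i$ and $p_i$, and let $\underline p=\min_ip_i$. For positive definite $T$ we write $\langle a,b\rangle_T=\langle Ta,b\rangle$, with norm $\|\cdot\|_T$ and distance $\operatorname{dist}_T$. We use two norms on $\mathcal Z$,

$$\|z\|_S^2=\|x\|_{\tau^{-1}}^2+\|y\|^2_{\sigma^{-1}},\qquad \|z\|_N^2=\|x\|_{\tau^{-1}}^2+\|y\|^2_{\sigma^{-1}P^{-1}},$$

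and apply them to $x$ or $y$ alone by setting the other component to zero. They satisfy $\|z\|_S^2\le\|z\|_N^2\le\|z\|_S^2/\underline p$.

### 2.2 Solution

The set $\mathcal Z^\star$ of primal-dual solutions is the zero set of

$$F(x,y)=\big(\partial g(x)+A^\top y,\ \partial f^*(y)-Ax\big).$$

It is closed and convex, and $F$ has a closed graph. For $z\in\operatorname{dom}g\times\operatorname{dom}f^*$, put

$$D_g(x';z)=g(x')-g(x)+\langle A^\top y,x'-x\rangle,\qquad D_{f^*}(y';z)=f^*(y')-f^*(y)-\langle Ax,y'-y\rangle .$$

Both are nonnegative when $z\in\mathcal Z^\star$, by the subgradient inequality.

### 2.3 Metric subregularity

The operator $F$ is metrically subregular at $z^\star\in\mathcal Z^\star$ for $0$, with constant $\eta$ in the norm $\|\cdot\|_S$, if

$$\operatorname{dist}_S(z,\mathcal Z^\star)\le\eta\operatorname{dist}_S(0,F(z))\tag{2.1}$$

for all $z$ in a neighborhood $\mathcal N(z^\star)$. Examples include strongly convex-strongly concave problems and piecewise linear-quadratic problems; see [1, Section 2.3] and [12].

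## 3 Algorithm

**Algorithm 1** (SPDHG [5]). Choose $x^0$ and $y^0=y^1=\bar y^1$. For $k=1,2,\dots$:

1. Set $x^k=\operatorname{prox}_{\tau g}(x^{k-1}-\tau A^\top\bar y^k)$.
2. Draw $i_k$, independently of the past, with $\Pr(i_k=i)=p_i$.
3. Set $y_i^{k+1}=\operatorname{prox}_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^k)$ for $i=i_k$, and $y_i^{k+1}=y_i^k$ otherwise.
4. Set $\bar y^{k+1}=y^{k+1}+P^{-1}(y^{k+1}-y^k)$.

Throughout, the step sizes satisfy

$$\tau\sigma_i\|A_i\|^2\le\gamma^2p_i\quad\text{for all }i,\qquad 0\le\gamma<1,\tag{3.1}$$

and we set $C_1=1-\gamma$.

**Assumption 1.** The functions $f_i$ and $g$ are proper, convex and lower semicontinuous, and $\mathcal Z^\star\neq\emptyset$.

The last condition follows from the hypotheses of [1], which are solvability of (1.1) and Slater's condition.

Let $\hat y_i^{k+1}=\operatorname{prox}_{\sigma_if_i^*}(y_i^k+\sigma_iA_ix^k)$ for every $i$, and write $z^k=(x^k,y^k)$ and $\hat z^{k+1}=(x^{k+1},\hat y^{k+1})$. The optimality conditions of the proximal steps are

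$$\tau^{-1}(x^{k-1}-x^k)-A^\top\bar y^k\in\partial g(x^k),\qquad \sigma^{-1}(y^k-\hat y^{k+1})+Ax^k\in\partial f^*(\hat y^{k+1}).\tag{3.2}$$

Let $\mathbb E_k$ denote expectation given $i_1,\dots,i_{k-1}$. These indices determine $z^k$ and $\hat y^{k+1}$. Each iterate takes finitely many values, so its expectations are finite sums. Since $y^{k+1}-y^k=E_{i_k}(\hat y^{k+1}-y^k)$,

$$\mathbb E_k\,P^{-1}(y^{k+1}-y^k)=\hat y^{k+1}-y^k,\qquad \mathbb E_k\|y^{k+1}-y^k\|_N^2=\|\hat y^{k+1}-y^k\|_S^2.\tag{3.3}$$

## 4 Convergence

We use three quadratic functions:

$$Q(z)=\tfrac12\|z\|_N^2+\langle Ax,y\rangle,\qquad V(z)=\tfrac12\|z\|_N^2+\langle Ax,P^{-1}y\rangle,$$

$$W_k(z)=V(x-x^k,\,y^{k+1}-y^k)+\tfrac12\|y^{k+1}-y\|_N^2 .$$

The last two come from [1, 5]; in [1], $W_k(z)$ is written $V_{k+1}(x^k-x,y^{k+1}-y)$. Note that $W_0(z)=\frac12\|z^0-z\|_N^2$.

Summing (3.1) over $i$ gives $\|Ax\|_\sigma\le\gamma\|x\|_{\tau^{-1}}$, so $|\langle Ax,y\rangle|\le\frac\gamma2\|z\|_S^2$. Hence

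$$\frac{C_1}2\|z\|_N^2\le Q(z)\le\frac{1+\gamma\underline p}{2\underline p}\|z\|_S^2\le\frac1{\underline p}\|z\|_S^2.\tag{4.1}$$

If $y$ has at most one nonzero block, (3.1) also gives $|\langle Ax,P^{-1}y\rangle|\le\gamma\|x\|_N\|y\|_N$. Hence

$$V(z)\ge\frac{C_1}2\|z\|_N^2\qquad\text{if $y$ has at most one nonzero block.}\tag{4.2}$$

In particular, $W_k$ and $V(z^k-z^{k-1})$ are nonnegative.

The key lemma places $Q(z^k-z)$ between two consecutive values of $W$, using one proximal step on each side.

**Lemma 4.1.** *Under Assumption 1, for all $k\ge1$ and $z\in\operatorname{dom}g\times\operatorname{dom}f^*$,*

$$D_g(x^k;z)+V(z^k-z^{k-1})+Q(z^k-z)\le W_{k-1}(z),\tag{4.3}$$

$$D_{f^*}(\hat y^{k+1};z)+\mathbb E_kW_k(z)\le Q(z^k-z).\tag{4.4}$$

*Proof.* Write $(u,v)=z^k-z$ and $(s,d)=z^k-z^{k-1}$. Then $W_{k-1}(z)=V(s-u,d)+\frac12\|v\|_N^2$, and expanding gives

$$W_{k-1}(z)-V(s,d)-Q(u,v)=\big\langle-\tau^{-1}s-A^\top(v+P^{-1}d),\ u\big\rangle .$$

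Since $v+P^{-1}d=\bar y^k-y$, the first factor lies in $\partial g(x^k)+A^\top y$ by (3.2). The product is therefore at least $D_g(x^k;z)$.

Next write $d'=y^{k+1}-y^k$. Then $W_k(z)=V(-u,d')+\frac12\|v+d'\|_N^2$, and expanding gives

$$Q(u,v)-W_k(z)=\langle Au,\,v+P^{-1}d'\rangle-\langle d',\,v+d'\rangle_N .$$

By (3.3), the conditional expectation of the right side is $\langle Au-\sigma^{-1}\delta,\ v+\delta\rangle$, where $\delta=\hat y^{k+1}-y^k$. The first factor lies in $\partial f^*(\hat y^{k+1})-Ax$ by (3.2), and the second equals $\hat y^{k+1}-y$. The product is therefore at least $D_{f^*}(\hat y^{k+1};z)$. ∎

Adding (4.3) and (4.4) eliminates $Q$ and returns the one-iteration inequality of [1, Lemma 4.1]. Adding (4.4) to the conditional expectation of (4.3) at step $k+1$ eliminates $W$ instead. With (4.2), this proves (1.2).

We also record that the step controls the residual of the optimality conditions. Define the linear maps

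$$B_i(x,y)=\Big(\tau^{-1}x+A^\top\big((1+p_i^{-1})E_i-I\big)y,\ \ \sigma^{-1}y+Ax\Big).$$

**Lemma 4.2.** *Under Assumption 1, for $k\ge1$ the vector $w^k=\hat z^{k+1}-z^k$ satisfies*

$$-B_{i_k}w^k\in F(\hat z^{k+1}),\qquad \frac{C_1}2\,\mathbb E_k\|w^k\|_S^2\le\mathbb E_kV(z^{k+1}-z^k).\tag{4.5}$$

*Proof.* The inclusion restates (3.2) for $x^{k+1}$ and $\hat y^{k+1}$, because $\bar y^{k+1}-y^k=(1+p_{i_k}^{-1})E_{i_k}(\hat y^{k+1}-y^k)$. The inequality follows from (4.2), because $\mathbb E_k\|w^k\|_S^2=\mathbb E_k\|z^{k+1}-z^k\|_N^2$ by (3.3). ∎

### 4.1 Almost sure convergence

**Theorem 4.3** ([1, Section 4.1]). *Under Assumption 1, every $z^\star\in\mathcal Z^\star$ and $K\ge1$ satisfy*

$$\mathbb E\,W_K(z^\star)+\sum_{k=1}^K\mathbb E\,V(z^k-z^{k-1})\le\tfrac12\|z^0-z^\star\|_N^2.\tag{4.6}$$

*With probability one, $z^k$ converges to a point of $\mathcal Z^\star$.*

*Proof.* For (4.6), add (4.3) and (4.4) at $z^\star$, take expectations and sum over $k$. By (4.5), it follows that $\mathbb E\sum_k\|w^k\|_S^2<\infty$, so $w^k\to0$ almost surely.

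By (4.1), $|\cdot|=\sqrt{Q(\cdot)}$ is a norm. Let $\mathcal C$ be a countable dense subset of $\mathcal Z^\star$. For each $a\in\mathcal C$, (1.2) makes $|z^k-a|^2$ a nonnegative supermartingale, which converges almost surely. Fix an outcome for which all these sequences converge and $w^k\to0$.

Then $(z^k)$ is bounded. Let $\tilde z$ be a cluster point. The inclusion in (4.5) and the closed graph of $F$ give $\tilde z\in\mathcal Z^\star$. For $a\in\mathcal C$, the limit of $|z^k-a|$ must be $|\tilde z-a|$, so $\limsup_k|z^k-\tilde z|\le2|\tilde z-a|$. Taking the infimum over $a\in\mathcal C$ gives $z^k\to\tilde z$. ∎

### 4.2 Linear convergence

We adopt the assumption and the quantities of [1].

**Assumption 2.** At each $z^\star\in\mathcal Z^\star$, (2.1) holds with a common constant $\eta$ on a neighborhood that contains every $\hat z^{k+1}$, $k\ge1$.

Let $(x_\star^k,y_\star^{k+1})$ be the minimizer of the strongly convex function $W_k$ over $\mathcal Z^\star$, and let $\Delta^k$ be the minimum. As $y^0=y^1$, we write $y_\star^0=y_\star^1$. Let $L$ be the largest operator norm of the maps $B_i$ on $(\mathcal Z,\|\cdot\|_S)$. This is the constant $\|\boldsymbol H-\boldsymbol M\|$ of [1]; see Remark 4.5. Set

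$$\zeta=2+2\eta^2L^2,\qquad \rho=\frac{C_1\underline p}{2\zeta},\qquad \Phi^0=\Delta^0-\frac{C_1}{4\zeta}\|y^0-y_\star^0\|_{\sigma^{-1}}^2 .$$

**Theorem 4.4** ([1, Section 4.2]). *Under Assumptions 1 and 2, for $k\ge1$,*

$$\mathbb E_k\Delta^k\le\Delta^{k-1}-V(z^k-z^{k-1}),\tag{4.7}$$

*and for $k\ge0$,*

$$\mathbb E\Big[\frac{C_1}2\|x^k-x_\star^k\|^2_{\tau^{-1}}+\frac12\|y^{k+1}-y_\star^{k+1}\|^2_{\sigma^{-1}P^{-1}}\Big]\le(1-\rho)^k\,2\Phi^0.\tag{4.8}$$

*Proof.* Let $\Gamma^k=\min_{z\in\mathcal Z^\star}Q(z^k-z)$. Apply (4.4) at the minimizer defining $\Gamma^k$, which does not depend on $i_k$, and apply (4.3) at the minimizer defining $\Delta^{k-1}$. This gives

$$\mathbb E_k\Delta^k\le\Gamma^k\le\Delta^{k-1}-V(z^k-z^{k-1}),\tag{4.9}$$

which contains (4.7).

The triangle inequality, (2.1) at $\hat z^{k+1}$ and the inclusion in (4.5) give

$$\operatorname{dist}_S^2(z^k,\mathcal Z^\star)\le2\|w^k\|_S^2+2\eta^2\|B_{i_k}w^k\|_S^2\le\zeta\|w^k\|_S^2 .$$

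Hence, by (4.1) and the inequality in (4.5),

$$\rho\,\Gamma^k\le\frac{C_1}{2\zeta}\operatorname{dist}_S^2(z^k,\mathcal Z^\star)\le\mathbb E_kV(z^{k+1}-z^k).\tag{4.10}$$

Using (4.9) at steps $k+1$ and $k$, we obtain the contraction

$$\mathbb E_k\Gamma^{k+1}\le\mathbb E_k\Delta^k-\mathbb E_kV(z^{k+1}-z^k)\le(1-\rho)\Gamma^k .$$

Since $\Gamma^1\le\Delta^0$ and $\mathbb E\Delta^k\le\mathbb E\Gamma^k$, we get $\mathbb E\Delta^k\le(1-\rho)^{k-1}\Delta^0$ for $k\ge1$. This bound is trivial for $k=0$.

It remains to match the constants. By (4.2), the bracket in (4.8) is at most $\Delta^k$. From $\zeta\ge2$ and $\|y^0-y^0_\star\|^2_{\sigma^{-1}}\le2\Delta^0$ we have $\rho\le\frac14$ and $\Phi^0\ge\frac34\Delta^0$. Thus $\Delta^0/(1-\rho)\le\frac{16}9\Phi^0\le2\Phi^0$. ∎

**Remark 4.5.** The operator $\boldsymbol H-\boldsymbol M$ of [1] acts on $n$ copies of $\mathcal Z$, by $B_i$ on copy $i$. The proof in [1] uses $\|\boldsymbol H-\boldsymbol M\|$ as its operator norm for $(\sum_ip_i\|z(i)\|_S^2)^{1/2}$, and this equals $L$. The theorem is also true if the symbol is read as the unweighted operator norm. Indeed, Lemma 7.1 shows that $L$ may be replaced by any number at least $\|S\|=\max\{\tau^{-1},\sigma_1^{-1},\dots,\sigma_n^{-1}\}$. Both operator norms qualify, since each $B_i$ has diagonal blocks $\tau^{-1}I$ and $\sigma^{-1}$.

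### 4.3 Sublinear convergence

Let $\mathcal H(x',y';z)=D_g(x';z)+D_{f^*}(y';z)$. The gap restricted to $\mathcal B=\mathcal B_x\times\mathcal B_y$ is $G_{\mathcal B}(x',y')=\sup_{z\in\mathcal B}\mathcal H(x',y';z)$. Points outside $\operatorname{dom}g\times\operatorname{dom}f^*$ do not contribute to this supremum.

Put $\Lambda=P^{-1}-I$ and $f_\Lambda^*(y)=\sum_i(p_i^{-1}-1)f_i^*(y_i)$, read as zero when $n=1$. Let $c=\|\tau^{1/2}A^\top\Lambda\sigma^{1/2}P^{1/2}\|$, so that $|\langle Ax,\Lambda y\rangle|\le c\|x\|_N\|y\|_N$.

**Theorem 4.6** ([1, Section 4.3.1]). *Under Assumption 1, fix $z^\star\in\mathcal Z^\star$ and let $\Delta_\star=\frac12\|z^0-z^\star\|_N^2$. The average $z_{av}=\frac1K\sum_{k=1}^K(x^k,y^{k+1})$ satisfies $\mathbb E\,G_{\mathcal B}(z_{av})\le C_{\mathcal B}/K$, where*

$$\begin{aligned}C_{\mathcal B}={}&(\tfrac12+c)\sup_{x\in\mathcal B_x}\|x-x^0\|_N^2+\sup_{y\in\mathcal B_y}\|y-y^1\|_N^2+f_\Lambda^*(y^1)-f_\Lambda^*(y^\star)\\&+(C_1^{-1}+3c)\Delta_\star+c\|x^0\|_N^2+c\|y^1-y^\star\|_N^2+\tfrac c2\|x^\star\|_N^2 .\end{aligned}$$

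The constant in [1] has $2c+c_1$ in place of $3c$ and $\kappa/(2c_1)$ in place of $c/2$, where $c_1=\|\tau^{1/2}A^\top\sigma^{1/2}P^{-1/2}\|$ and $\kappa=\|\sigma^{1/2}A\tau^{1/2}\|^2/\underline p$. Since $c\le c_1\le\sqrt\kappa$, ours is no larger.

*Proof.* We may assume that $f^*_\Lambda(y^1)$ is finite. For $z\in\operatorname{dom}g\times\operatorname{dom}f^*$, define

$$U_k(z)=W_k(z)+f_\Lambda^*(y^{k+1})-\langle Ax,\Lambda y^{k+1}\rangle,\qquad J_k(z)=\mathcal H(x^k,y^{k+1};z)+U_k(z).$$

The functions $h_i=f_i^*-\langle A_ix,\cdot\rangle$ satisfy $p_i^{-1}\mathbb E_kh_i(y_i^{k+1})=h_i(\hat y_i^{k+1})+(p_i^{-1}-1)h_i(y_i^k)$. The sum of (4.3) and (4.4) therefore gives $\mathbb E_kJ_k(z)\le U_{k-1}(z)$.

The terms of $J_k(z)$ that involve both $z$ and $y^{k+1}$ are $-\langle y,y^{k+1}\rangle_N$ and the cancelling pair $\pm\langle Ax,P^{-1}y^{k+1}\rangle$. Consequently

$$J_k(z)=\mathbb E_kJ_k(z)+\varepsilon_k-\langle y-y^1,\ y^{k+1}-\mathbb E_ky^{k+1}\rangle_N,$$

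where $\varepsilon_k$ has mean zero and does not depend on $z$. Let $m=\sum_{k=1}^K(y^{k+1}-\mathbb E_ky^{k+1})$. Summing over $k$, and using convexity and Young's inequality,

$$K\,\mathcal H(z_{av};z)\le U_0(z)-U_K(z)+\tfrac12\|y-y^1\|_N^2+\tfrac12\|m\|_N^2+\sum_{k=1}^K\varepsilon_k.\tag{4.11}$$

Put $e=y^{K+1}-y^\star$. Since $W_K\ge0$ and $A_ix^\star\in\partial f_i^*(y_i^\star)$,

$$U_0(z)-U_K(z)\le\tfrac12\|z^0-z\|_N^2+f_\Lambda^*(y^1)-f_\Lambda^*(y^\star)-\langle Ax^\star,\Lambda e\rangle+\langle Ax,\Lambda(y^{K+1}-y^1)\rangle .$$

The last two terms together are at most

$$\tfrac c2\big(\|x^\star\|_N^2+\|e\|_N^2\big)+c\big(\|x-x^0\|_N^2+\|x^0\|_N^2+\|e\|_N^2+\|y^1-y^\star\|_N^2\big).$$

Insert these bounds in (4.11), take the supremum over $z$, and then take expectations. By (4.6), $\mathbb E\|e\|_N^2\le2\Delta_\star$. By orthogonality of martingale differences, (4.2) and (4.6),

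$$\mathbb E\|m\|_N^2\le\sum_{k=1}^K\mathbb E\|y^{k+1}-y^k\|_N^2\le2\Delta_\star/C_1 .$$

Collecting terms gives $C_{\mathcal B}$. ∎

## 5 Related works

*Analyses of SPDHG.* The energy $W_k$ and its decrease go back to [5]. The three theorems above and the inclusion in (4.5) are due to [1], where the inclusion is stated in the duplicated space. That paper also derives rates for objective values, which we do not revisit.

Gutiérrez, Delplancke and Ehrhardt proved almost sure convergence without duplication, using one operator for each index [9], and then extended it to arbitrary samplings [10]. Chambolle et al. [4] treat adaptive step sizes. They observe that, given the sampled index $i$, an iteration is a proximal point step on $\mathcal X\times\mathcal Y_i$. These three papers take [1, Lemma 4.1] as their starting point and do not address metric subregularity.

Xiao and Liu [14] use an energy of the same type for a doubly stochastic variant, and obtain a linear rate with restarts. We have not found (1.2) for $n>1$, or the splitting in Lemma 4.1, in earlier work.

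*Fejér monotone methods.* For $n=1$, $Q$ is the metric in which He and Yuan [11] interpret PDHG as a proximal point method. A coupled quadratic form also appears in the analysis of a different coordinate method by Fercoq and Bianchi [8]. The passage from Fejér monotonicity and subregularity to a linear rate is standard, and is used for other randomized primal-dual methods in [2, 12]. The countable dense set argument in Theorem 4.3 comes from [3, 7].

*Expected gap.* As in [1], which adapts an idea of Nemirovski et al. [13], we isolate the noise that multiplies the free variable. Our bounds on the boundary terms also follow [1]. In place of their auxiliary sequence, we use the usual second moment bound for a martingale.

| | Proof in [1] | This proof |
|---|---|---|
| Space | $n$ copies of $\mathcal Z$ | $\mathcal Z$ |
| Contracting quantity | two-step energy minus a correction | squared distance to $\mathcal Z^\star$ |
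| Its nonnegativity | derived from the error bound | automatic |
| Use of the error bound | through a splitting with a tuned parameter | directly, in (4.10) |

*Table 1: The two proofs of linear convergence.*

## 6 Conclusions and open questions

In the norm $\sqrt Q$, SPDHG is an ordinary stochastic Fejér monotone iteration, and the standard arguments apply to it unchanged. The rate contains a factor $\underline p$, which enters only through the comparison of norms in (4.1). It would be useful to know for which problems an error bound stated directly in the norm $\sqrt Q$ avoids this loss.

## 7 Appendix

### 7.1 A sharper constant

The proof of Theorem 4.4 bounds the residual for the worst index. Averaging over the index gives a smaller, explicit constant.

**Lemma 7.1.** *Theorem 4.4 holds with any $\zeta\ge2+2\eta^2\|S\|^2$ in the definitions of $\rho$ and $\Phi^0$.*

*Proof.* Only the bound $\rho\Gamma^k\le\mathbb E_kV(z^{k+1}-z^k)$ needs a new argument. Write $z^{k+1}-z^k=(s,d)$, $w^k=(s,\delta)$ and $r=B_{i_k}w^k$. Since $\|r\|_S\le\|S\|\,\|r\|_{S^{-1}}$, subregularity and the Cauchy–Schwarz inequality give

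$$\operatorname{dist}_S^2(z^k,\mathcal Z^\star)\le\big(\|w^k\|_S+\eta\|r\|_S\big)^2\le\tfrac\zeta2\big(\|w^k\|_S^2+\|r\|_{S^{-1}}^2\big).\tag{7.1}$$

To compare the last bracket with $V(s,d)$, rescale $s$ by $\tau^{-1/2}$, rescale $d$ and $\delta$ by $\sigma^{-1/2}$, and replace $A$ by $\sigma^{1/2}A\tau^{1/2}$. For this comparison we may thus take $S=I$, $\|A_i\|^2\le\gamma^2p_i$ and $\|A\|\le\gamma$. With $t=s+A^\top P^{-1}d$,

$$r=(r_x,r_y)=\big(t+A^\top(d-\delta),\ \delta+As\big),\qquad 2V(s,d)=\|t\|^2+\|d\|_N^2-\|A^\top P^{-1}d\|^2 .$$

Define $a,b,R\ge0$ by $a^2=\mathbb E_k\|t\|^2$, $b=\|\delta\|$ and $(1-\gamma^2)R^2=2\mathbb E_kV(s,d)$. From $\|A^\top P^{-1}d\|\le\gamma\|d\|_N$ and (3.3), we get $a^2/(1-\gamma^2)+b^2\le R^2$. The Cauchy–Schwarz inequality then gives $a+\gamma b\le R$.

By the triangle inequality and $\|d-\delta\|\le b$, both $\mathbb E_k\|s\|^2$ and $\mathbb E_k\|r_x\|^2$ are at most $(a+\gamma b)^2\le R^2$. Since $\mathbb E_ks=\mathbb E_kt-A^\top\delta$,

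$$\mathbb E_k\|r_y\|^2=b^2+2\langle A^\top\delta,\ \mathbb E_kt-A^\top\delta\rangle+\mathbb E_k\|As\|^2\le b^2+a^2+\gamma^2R^2\le(1+\gamma^2)R^2 .$$

Also $\mathbb E_k\|w^k\|^2\le(1+\gamma)R^2$ by (4.5). The last bracket in (7.1) therefore has conditional expectation at most $\beta R^2$, with $\beta$ as follows.

- If $n\ge2$, take $\beta=3+2\gamma$. Here $\underline p\le\frac12$.
- If $n=1$, then $d=\delta$, so $\|r_x\|^2=a^2\le(1-\gamma^2)R^2$, and we can take $\beta=3+\gamma$.

In both cases $(1+\gamma\underline p)\beta\le4(1+\gamma)$. By (4.1) and (7.1),

$$\rho\,\Gamma^k\le\frac{C_1(1+\gamma\underline p)\beta}8R^2\le\frac{1-\gamma^2}2R^2=\mathbb E_kV(s,d).\qquad∎$$
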